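\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}\newcommand{\Z}{\mathbb Z}

\begin{document}

\title{Zero-Error Slepian--Wolf Coding over Broadcast Channels
and Chaining of Polynomial Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the number of channel uses per symbol needed to send a finite memoryless source with zero error to $K$ receivers with side information, over a finite memoryless broadcast channel in which each receiver has positive zero-error capacity. The answer is Tuncel's condition with mutual information replaced by the points of the asymptotic spectrum of graphs. It is single-letter when the confusability graphs are perfect.

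The coding scheme rests on a chaining construction that merges $K$ arbitrary source codes at a relative rate loss $\Delta\le 1/2$. It uses $O(K^3/\Delta^2)$ blocks, or $K^{1+o(1)}$ blocks for fixed $\Delta$. We also show that $\Omega(K\log K/\Delta)$ blocks are needed to preserve zero error, in the worst case over codes with large message sets.
\end{abstract}

\section{Introduction}

A sender that describes a source $X$ to $K$ receivers with side information $Y_1,\dots,Y_K$ must use one encoder for all of them. If a small probability of error is allowed, random binning \cite{SW} attains the rate of the worst receiver. Tuncel \cite{Tuncel} extended this fact to a broadcast channel with input $U$ and outputs $V_1,\dots,V_K$. He proved that $\kappa$ channel uses per source symbol suffice if some input distribution satisfies
\begin{equation}\label{eq:tuncel}
H(X|Y_k)<\kappa I(U;V_k),\qquad k=1,\dots,K,
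\end{equation}
and that the non-strict form of this condition is necessary.

Ye and Barg \cite{YB} gave polar coding schemes for both problems by adapting the chaining idea of Hassani and Urbanke \cite{HU}. They observed that their universal source code uses its $K$ constituent codes only as black boxes. The price is length. For a relative rate loss $\Delta$, their best arrangement chains about $(\lceil\log K\rceil/\Delta)^{\lceil\log K\rceil}$ blocks, which is superpolynomial in $K$. Some universal polar codes have a length that does not depend on $K$ \cite{HU,SaW,ST}, but they rely on the structure of the polar transform and have a positive probability of error.

A second line of work forbids errors altogether. Here optimal codes are in general unknown even for one receiver \cite{Shannon,Wits}, which makes a black-box method especially useful. Gargano, K\"orner and Vaccaro \cite{GKV} characterized the rate at which a common message can be sent to several receivers that have no side information. Simonyi \cite{Simonyi} treated several receivers with side information and a noiseless channel. These two theorems do not settle the case where side information and noise are both present: Nayak, Tuncel and Rose \cite{NTR} showed that separate source and channel coding can be suboptimal already for one receiver. They also gave a converse bound based on the Lov\'asz number (see also \cite{Cubitt}). More recently, Zuiddam \cite{Zuiddam} and Vrana \cite{Vrana} expressed the one-receiver channel and source rates, each on its own, through the asymptotic spectrum of graphs.

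Our main result, Theorem \ref{thm:main} in Section \ref{sec:bc}, is the zero-error counterpart of \eqref{eq:tuncel} for any number of receivers. It assumes finite alphabets and a positive zero-error capacity for each receiver. It contains Simonyi's theorem and the undirected case of the Gargano--K\"orner--Vaccaro theorem. The Shannon capacity of a graph is also a special case, so we do not obtain a computable formula in general. For perfect graphs, and hence for all source and input alphabets with at most four letters, the condition is single-letter.

The second result concerns the length of chaining. In Section \ref{sec:chain} we merge $K$ arbitrary source codes using at most $25K^3/\Delta^2$ blocks, or $K^{1+o(1)}$ blocks when $\Delta$ is fixed. In Section \ref{sec:length} we prove worst-case lower bounds for $\Delta\le1/2$ and large message sets, namely $\Omega(K\log K/\Delta)$ and, for $K\ge3$, $\Delta^{-3/2}$. They apply to every zero-error scheme, and to every black-box scheme with small error and few calls to the constituent decoders. Thus the optimal exponent of $K$ is $1$. We do not determine the exponent of $1/\Delta$ for fixed $K\ge3$; it lies between $3/2$ and $2$. Section \ref{sec:gen} connects the two results by letting the chain select the channel inputs.

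\section{Problem statement and coding scheme}\label{sec:chain}

\subsection{Problem Statement and Preliminaries}

We write $[n]=\{1,\dots,n\}$. Logarithms are binary and all alphabets are finite. Let $(X,Y_1,\dots,Y_K)$ take values in $\cX\times\cY_1\times\dots\times\cY_K$. A \emph{code with $M$ messages} for receiver $k$ is a pair of maps
\[
f_k:\cX\to\Z_M,\qquad g_k:\Z_M\times\cY_k\to\cX .
\]
Its error probability is $\epsilon_k=\Pr[g_k(f_k(X),Y_k)\ne X]$. We call $X$ a \emph{block}, because in applications it is a long word. Nothing is assumed about the structure of the maps.

Given one such code for each receiver, we seek a single encoder for $t$ independent blocks that has at most $M^{(1+\Delta)t}$ messages and serves all the receivers.

\begin{definition}
Let $t(K,\Delta)$ be the least $t$ such that the following holds for all sufficiently large $M$ and all sources. If each of the $K$ receivers has a zero-error code with $M$ messages, then some encoder for $t$ independent blocks, with at most $M^{(1+\Delta)t}$ messages, can be decoded with zero error by every receiver.
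\end{definition}

\subsection{Informal description: The case of $K=3$}

Arrange $s^2$ blocks $x_{i,j}$ in a square and send the sums
\[
c_{i,j}=f_1(x_{i,j})+f_2(x_{i-1,j})+f_3(x_{i,j-1}),\qquad i,j\in[s+1],
\]
omitting the terms that fall outside the square. Receiver 1 visits the blocks in increasing order of $i+j$. On reaching $x_{i,j}$ it knows the other two blocks in $c_{i,j}$, so it can isolate $f_1(x_{i,j})$ and apply $g_1$. Receiver 2 works in decreasing order of $i$, and receiver 3 in decreasing order of $j$.

Each receiver has a valid order because each of the offsets $(0,0),(1,0),(0,1)$ is a vertex of their convex hull. In these terms, the balanced tree of \cite{YB} takes its offsets from the vertices of a cube of dimension $\lceil\log K\rceil$, and this dimension is the exponent in its length. However, any number of points can be placed in convex position in the plane. We use lattice points on a paraboloid, a device borrowed from additive combinatorics \cite{Behrend,Bosznay}.

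\subsection{Formal description of the coding scheme}

\begin{definition}
A \emph{$K$-chain} with $t$ blocks and $r$ checks consists of sets $\cI,\cJ$ of sizes $t,r$, maps $p_1,\dots,p_K:\cI\to\cJ$, and linear orders $<_1,\dots,<_K$ on $\cI$, such that
\begin{equation}\label{eq:chain}
p_k(i)=p_{k'}(i')\ \text{ and }\ (k',i')\ne(k,i)\quad\Longrightarrow\quad i'<_k i .
\end{equation}
\end{definition}

Condition \eqref{eq:chain} forces each $p_k$ to be injective. The encoder of the chain sends the checks
\begin{equation}\label{eq:checks}
c_j=\sum_{(k,i):\,p_k(i)=j}f_k(x_i)\ \in\Z_M,\qquad j\in\cJ .
\end{equation}
Let $y_{k,i}$ be the side information of receiver $k$ about $x_i$.

\begin{lemma}\label{lem:decode}
Receiver $k$ has a decoder that calls $g_k$ exactly $t$ times, calls the maps $f_1,\dots,f_K$ at most $Kt$ times in total, and is correct whenever $g_k(f_k(x_i),y_{k,i})=x_i$ for all $i\in\cI$. In particular, its error probability is at most $t\epsilon_k$.
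\end{lemma}

\begin{proof}
Visit the blocks in the order $<_k$. By \eqref{eq:chain}, the check $c_{p_k(i)}$ equals $f_k(x_i)$ plus terms that depend only on earlier blocks. Subtract these terms and apply $g_k$. Correctness follows by induction, and the error estimate by the union bound.
\end{proof}

\begin{theorem}\label{thm:upper}
For all integers $K\ge2$, $d\ge1$ and all $0<\Delta\le1$, there is an explicit $K$-chain with $r\le(1+\Delta)t$ and
\begin{equation}\label{eq:upper}
t\le d\,K^{1+2/d}\Big(\frac{5(d+1)}{2\Delta}\Big)^{d+1}.
\end{equation}
Consequently $t(K,\Delta)\le25K^3/\Delta^2$, and $t(K,\Delta)\le K^{1+o(1)}$ as $K\to\infty$ with $1/\Delta=K^{o(1)}$.
\end{theorem}

\begin{proof}
Put $w=\lceil K^{1/d}\rceil-1$ and $s=\lceil2(d+1)/\Delta\rceil$. Then $1\le w<K^{1/d}$ and $s\le5(d+1)/(2\Delta)$. Choose distinct points $b_1,\dots,b_K\in\{0,\dots,w\}^d$ and let $a_k=(b_k,\|b_k\|_2^2)\in\Z^{d+1}$. Define
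\[
\cI=[sw]^d\times[sdw^2],\qquad
\cJ=[(s+1)w]^d\times[(s+1)dw^2],\qquad p_k(i)=i+a_k .
\]
Then $t=ds^{d+1}w^{d+2}$ satisfies \eqref{eq:upper}, and
$r/t=(1+1/s)^{d+1}\le e^{\Delta/2}\le1+\Delta$.

For $(z,h)\in\Z^d\times\Z$ put $\psi_k(z,h)=h-2\langle b_k,z\rangle$. Let $<_k$ sort $\cI$ by increasing $\psi_k$, with ties broken arbitrarily. Suppose that $i+a_k=i'+a_{k'}$ and $(k',i')\ne(k,i)$. Then $k'\ne k$, and
\[
\psi_k(i)-\psi_k(i')=\psi_k(a_{k'})-\psi_k(a_k)=\|b_{k'}-b_k\|_2^2>0 .
\]
This proves \eqref{eq:chain}. By Lemma \ref{lem:decode} the chain preserves zero error. The two bounds on $t(K,\Delta)$ follow by taking $d=1$ and by taking $d$ to be an arbitrarily large constant.
\end{proof}

\section{Length Optimization}\label{sec:length}

We now ask how far the length can be reduced by any method, including nonlinear encoders and decoding orders that depend on the data. Write $\eta_s=1+\frac12+\dots+\frac1s$.

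\begin{theorem}\label{thm:lower}
Let $K\ge2$ and $0<\Delta\le1/2$. Then
\[
t(K,\Delta)\ge\frac{K(\eta_K-1)}{\Delta},
\qquad\text{and}\qquad
t(K,\Delta)\ge\Delta^{-3/2}\ \text{ if }K\ge3 .
\]
The same bounds hold for any fixed number of blocks $t$ with the following property. For all large $M$, any $K$ zero-error codes with $M$ messages can be merged into a possibly randomized scheme with at most $M^{(1+\Delta)t}$ messages, in which receiver $k$ errs with probability at most $1/(2K)$ and accesses its side information only through $M^{o(1)}$ calls to $g_k$.
\end{theorem}

In particular, $t(2,\Delta)=\lceil1/\Delta\rceil$, which is attained by the two-receiver chain of \cite{YB} with its $t+1$ checks. For fixed $\Delta\le1/2$ we get $t(K,\Delta)=K^{1+o(1)}$, while $t(K,\Delta)/K\to\infty$.

The proof uses the following source. Let $X=(X(1),\dots,X(K))$ be uniform on $\Z_M^K$. The side information $Y_k$ is a table with one entry $Y_k[a]\in\Z_M^K$ for each $a\in\Z_M$. To generate it, first fill each entry $a$ with an independent \emph{decoy}, uniform among the vectors whose $k$th coordinate is $a$. Then overwrite entry $X(k)$ with $X$. The maps $f_k(x)=x(k)$ and $g_k(a,y)=y[a]$ form a zero-error code with $M$ messages, and a call to $g_k$ is a table look-up.

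Given linear orders $<_1,\dots,<_K$ and $\prec$ on $[t]$, call a pair $(k,i)$ \emph{free} if every $j<_ki$ satisfies $j\prec i$. Define
\[
\rho=\min_{<_1,\dots,<_K}\ \max_{\prec}\ \#\{\text{free pairs}\}.
\]
The next lemma extracts decoding orders from an arbitrary scheme. Its counting step is the acyclic subgraph bound of index coding \cite{BBJK}.

\begin{lemma}\label{lem:count}
Consider a scheme with $D$ messages for $t$ blocks of this source. Suppose that either
\begin{itemize}
\item[(a)] the scheme is deterministic and no receiver ever errs, in which case put $T=0$; or
\item[(b)] each receiver makes at most $T$ look-ups and errs with probability at most $1/(2K)$.
\end{itemize}
Then $D\ge\frac12M^{\rho}(T+t)^{-Kt}$.
\end{lemma}

\begin{proof}
We will find a set $\cS$ containing at least half of the words $x=(x_1,\dots,x_t)$, and give each $x\in\cS$ a label. The label consists of the message of $x$ and of numbers $\nu_{k,i}\in[T+t]$, which are distinct for each fixed $k$. It defines orders by $j<_ki\Leftrightarrow\nu_{k,j}<\nu_{k,i}$. The labels will have the following property:
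\begin{equation}\label{eq:label}
\text{among the words with a given label, $x_i(k)$ is a function of $(x_j)_{j<_ki}$.}
\end{equation}

This suffices. Fix a label and an order $\prec$ with at least $\rho$ free pairs. By \eqref{eq:label}, a word with this label can be rebuilt in the order $\prec$ from its coordinates $x_i(k)$ at the pairs that are not free. Each label is therefore carried by at most $M^{Kt-\rho}$ words, and
\[
\tfrac12M^{Kt}\le D\,(T+t)^{Kt}M^{Kt-\rho}.
\]

\emph{Case (a).} Let $\cS$ contain all words, and fix $k$. Two distinct words $x,x'$ with the same message have an index $i$ such that
\begin{equation}\label{eq:agree}
x_i\ne x'_i\quad\text{and}\quad x_i(k)=x'_i(k).
\end{equation}
Otherwise, for every $i$ some table would contain both $x_i$ and $x_i'$, and receiver $k$ could not tell the words apart.

For each message $c$, each $A\subseteq[t]$, and each value of $(x_j)_{j\in A}$ that occurs with $c$, fix a representative word having this message and these blocks. Given $x$, start with $A=\emptyset$ and repeat the following step $t$ times. Take the representative $x'$ for the message of $x$ and the blocks $(x_j)_{j\in A}$, and add to $A$ the least $i\notin A$ with $x_i(k)=x'_i(k)$. Such an $i$ exists trivially if $x=x'$, and by \eqref{eq:agree} otherwise. Let $\nu_{k,i}$ be the step at which $i$ is added. The representative used at that step is determined by the label and by $(x_j)_{j<_ki}$, which proves \eqref{eq:label}.

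\emph{Case (b).} By the union bound and averaging, we can fix all decoys and all randomness of the scheme so that every receiver is correct on a set $\cS$ of at least half of the words. After receiver $k$ has produced its estimate $\hat x$, let it also look up entry $\hat x_i(k)$ of table $i$ for each $i$. For $x\in\cS$, let $\nu_{k,i}$ be the number of the first look-up of entry $x_i(k)$ in table $i$.

Every earlier look-up returns either a decoy or a block $x_j$ with $j<_ki$. Hence the label and $(x_j)_{j<_ki}$ allow us to simulate the receiver up to look-up $\nu_{k,i}$. The entry requested at that moment is $x_i(k)$, which proves \eqref{eq:label}.
\end{proof}

\begin{lemma}\label{lem:rho}
We have $\rho\ge t+K\eta_s-s$ for every $s\in[t]$. If $K\ge3$, then also $\rho\ge t+t^{1/3}$.
\end{lemma}

\begin{proof}
Fix the orders $<_k$. Let $j_1,\dots,j_s$ be distinct indices, and let $S_h$ be the set of those $k$ for which $j_h<_kj_{h'}$ for all $h'>h$. We claim that some order $\prec$ has at least
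\begin{equation}\label{eq:free}
t+\sum_{h=1}^s(|S_h|-1)
\end{equation}
free pairs. We may discard the $j_h$ with $S_h=\emptyset$, keeping the other sets $S_h$ unchanged, since this only increases \eqref{eq:free}.

We build $\prec$ by listing the indices one at a time. A pair $(k,i)$ is free exactly when $i$ is the $<_k$-least unlisted index at the moment it is listed. Treat the values of $h$ in increasing order. As long as, for some $k\in S_h$, the $<_k$-least unlisted index is not $j_h$, list that index. It cannot be a later $j_{h'}$, because $j_h<_kj_{h'}$. When no such $k$ remains, list $j_h$. At the end, list the remaining indices in the order $<_1$. Every index gives at least one free pair and $j_h$ gives at least $|S_h|$, which proves the claim.

If $(j_1,\dots,j_s)$ is a uniformly random permutation of $[s]$, then $\Pr[k\in S_h]=1/(s-h+1)$. The expectation of \eqref{eq:free} is then $t+K\eta_s-s$, which gives the first bound.

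For the second bound we use an argument of Beame and Huynh-Ngoc \cite{BH}. For each index $i$ and each of the three pairs of orders among $<_1,<_2,<_3$, record the length of the longest sequence that ends at $i$ and increases in both orders. Any two indices are compared in the same way by two of the three orders, so their recorded triples differ. Hence some recorded length is at least $t^{1/3}$. Apply \eqref{eq:free} to the corresponding sequence, for which all $|S_h|\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In both settings, Lemma \ref{lem:count} with $M\to\infty$ gives $\rho\le(1+\Delta)t\le3t/2$. Suppose that $t<K$. Lemma \ref{lem:rho} with $s=t$ gives $\rho\ge K\eta_t$, which exceeds $3t/2$ both when $t=1$ and when $t\ge2$. So $t\ge K$, and the choice $s=K$ gives $\Delta t\ge K(\eta_K-1)$. For $K\ge3$ the lemma also gives $\Delta t\ge t^{1/3}$.
\end{proof}

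One might expect the exponent $2$ of the planar chain to be optimal. For three receivers it is not.

\begin{proposition}
$t(3,\Delta)=O(\Delta^{-\gamma})$ as $\Delta\to0$, where $\gamma=\log18/\log4.5<1.93$.
\end{proposition}

\begin{proof}
The following table is a $3$-chain with $7$ blocks and $11$ checks, as one verifies directly from \eqref{eq:chain}. Each order is written from least to greatest.
\[
\begin{array}{c|ccccccc|c}
 &\mathsf A&\mathsf B&\mathsf C&\mathsf D&\mathsf E&\mathsf F&\mathsf G&\text{order}\\ \hline
p_1&1&5&3&7&4&9&8&\mathsf{ACEBFDG}\\
p_2&3&2&5&6&8&7&10&\mathsf{BCDAFGE}\\
p_3&4&6&7&8&9&10&11&\mathsf{GFEDCBA}
\end{array}
\]
View a chain as a bipartite graph in which an edge of color $k$ joins $i$ to $p_k(i)$. Define its $k$th orientation by directing the edges of color $k$ towards the blocks and all other edges towards the checks. For injective maps $p_k$, orders satisfying \eqref{eq:chain} exist if and only if all these orientations are acyclic.

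Let $\cC$ be any $3$-chain. For each color, exactly $r-t$ of its vertices have no edge of that color, and they are all checks. In the $18$-vertex graph of the table, replace each check by a copy of $\cC$. Replace each block by a copy of $\cC$ in which blocks and checks have been interchanged. Replace each edge of color $k$ by a perfect matching of color $k$ between the vertices that miss this color in the two copies.

In the resulting graph every block has exactly one edge of each color, and every check has at most one. Interchanging blocks and checks reverses all arcs, so each copy is acyclic in each orientation. The arcs between copies follow the corresponding acyclic orientation of the $18$-vertex graph. We thus obtain a $3$-chain with $11t+7r$ blocks and $11r+7t$ checks.

Iteration gives chains with $r+t=18^j$ and $r-t=4^j$ for all $j\ge1$. They satisfy $t\le18^j$ and $(r-t)/t\le3\cdot4.5^{-j}$, and the claim follows.
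\end{proof}

\section{A generalization of chaining to channel inputs}\label{sec:gen}

Suppose now that the encoder reaches the receivers through a memoryless broadcast channel with input alphabet $\cU$. We treat a source block and a channel input together as one block, and the channel output as additional side information. Choosing the input to satisfy a binning constraint is a familiar technique when small errors are allowed; see, e.g., \cite{YAG}. Here we need a choice that exists for every source word and suits $K$ unrelated codes. We obtain it by giving the encoder a place in the chain, as if it were one more receiver.

\begin{proposition}\label{prop:input}
Let $\cA$ be a set of source blocks, let $\cB\subseteq\cU^L$, and put $M=|\cB|$. Suppose that for each $k\in[K]$ there is a map $f_k:\cA\times\cB\to\Z_M$ such that receiver $k$ can always recover $(x,u)$ from $f_k(x,u)$, its side information about $x$, and its channel output for the input $u$.

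Then every $(K+1)$-chain with $t$ blocks and $r$ checks yields an encoder that maps $t$ source blocks from $\cA$ to $t$ inputs from $\cB$ and a header in $\Z_M^{r-t}$. Every receiver recovers the source blocks without error from the header, its channel outputs, and its side information.
\end{proposition}

\begin{proof}
Index the maps and orders of the chain by $0,1,\dots,K$. Fix a bijection $\iota:\cB\to\Z_M$ and put $f_0(x,u)=\iota(u)$. Consider the checks \eqref{eq:checks} formed from $f_0,\dots,f_K$ and the blocks $(x_i,u_i)$.

The encoder chooses the inputs $u_i$ in the order $<_0$. By \eqref{eq:chain}, the check $c_{p_0(i)}$ equals $\iota(u_i)$ plus terms that are already fixed, so exactly one $u_i\in\cB$ makes it zero. In the end $t$ checks, at known positions, are zero. The other $r-t$ checks form the header. Each receiver now knows all the checks and applies Lemma \ref{lem:decode}, whose correctness statement holds for every sequence of blocks.
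\end{proof}

\section{Zero-error Slepian--Wolf coding over broadcast channels}\label{sec:bc}

\subsection{Problem Statement}

From now on $(X,Y_1,\dots,Y_K)$ denotes one letter of a memoryless source, and every letter of $\cX$ has positive probability. The encoder maps $n$ source letters to $l$ inputs of a memoryless channel $W(v_1,\dots,v_K|u)$. Receiver $k$ must recover the source word with probability one from its $n$ letters of side information and its $l$ channel outputs. Let $l(n)$ be the least $l$ for which one encoder serves all $K$ receivers.

Let $G_k$ be the graph on $\cX$ in which two letters are adjacent if some value of $Y_k$ can occur with both. Let $\Gamma_k$ be the graph on $\cU$ in which two inputs are adjacent if some value of $V_k$ can result from both. In the strong product $G\boxtimes G'$, two distinct vertices are adjacent if they are equal or adjacent in each coordinate. We write $G^n$ for the $n$th strong power, $G[S]$ for an induced subgraph, and $\overline G$ for the complement. An encoder $e:\cX^n\to\cU^l$ serves receiver $k$ if and only if the pairs $(x,e(x))$ form an independent set in $G_k^n\boxtimes\Gamma_k^l$.

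We assume that no $\Gamma_k$ is complete, that is, every receiver has positive zero-error capacity. (A receiver with complete $\Gamma_k$ cannot be served if $G_k$ has an edge, and can be ignored otherwise.) Choose distinct nonadjacent inputs $u_k^0,u_k^1$ in each $\Gamma_k$. Sending a bit $\beta$ as $(u_1^\beta,\dots,u_K^\beta)$ delivers it to all receivers without error; we call this the \emph{repetition code}. Hence $l(n)=O(n)$. Since $l(n)$ is subadditive, the limit
\[
\kappa^*=\lim_{n\to\infty}l(n)/n
\]
exists. This is the quantity that we characterize.

We need some facts about the asymptotic spectrum of graphs. A \emph{spectral point} is a nonnegative function $\varphi$ on finite graphs that is additive under disjoint union, is multiplicative under the strong product, equals $1$ on the one-vertex graph, and satisfies $\varphi(G)\le\varphi(G')$ whenever there is a homomorphism from $\overline G$ to $\overline{G'}$. The Lov\'asz number is an example. Let $\alpha$ be the independence number and let $\Theta(G)=\lim_m\alpha(G^m)^{1/m}$. Zuiddam \cite[Thm.~1.1]{Zuiddam} proved the equality in
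\begin{equation}\label{eq:zuiddam}
\alpha(G)\le\Theta(G)=\min_\varphi\varphi(G).
\end{equation}

Let $T_P^n$ be the set of words of length $n$ and type $P$. For a distribution $P$ on the vertex set $V$ of $G$, and $n$-types $P_n\to P$, put
\[
I_\varphi(G,P)=\lim_{n\to\infty}\frac1n\log\varphi\big(G^n[T^n_{P_n}]\big),
\qquad H_\varphi(G,P)=H(P)-I_\varphi(G,P).
\]
Vrana \cite{Vrana} showed that the limit exists, depends only on $\varphi$, $G$ and $P$, and has the following properties. The numbers refer to the arXiv version of his paper.
\begin{itemize}
\item[(V1)] For every $n$-type $P$,
$\;0\le nI_\varphi(G,P)-\log\varphi(G^n[T_P^n])\le|V|\log(n+1)$ (Eqs.~(15), (56), (57)).
\item[(V2)] The function $I_\varphi(G,\cdot)$ is nonnegative and concave, and it has a modulus of continuity that depends only on $|V|$ (Prop.~3.3).
\item[(V3)] The functions $I_\varphi$ form a convex set (Thms.~1.1 and 1.2).
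\end{itemize}

\begin{theorem}\label{thm:main}
Suppose that no $\Gamma_k$ is complete, and let $\kappa\ge0$. Then $\kappa\ge\kappa^*$ if and only if for every distribution $P$ on $\cX$ there is a distribution $Q$ on $\cU$ such that
\begin{equation}\label{eq:main}
H_\varphi(G_k,P)\le\kappa\,I_\varphi(\Gamma_k,Q)
\qquad\text{for all $k\in[K]$ and all spectral points $\varphi$.}
\end{equation}
Equivalently,
\begin{equation}\label{eq:dual}
\kappa^*=\sup_{\lambda,\ \varphi_1,\dots,\varphi_K}
\frac{\max_P\sum_k\lambda_kH_{\varphi_k}(G_k,P)}
     {\max_Q\sum_k\lambda_kI_{\varphi_k}(\Gamma_k,Q)},
\end{equation}
where $\lambda$ ranges over the distributions on $[K]$ and each $\varphi_k$ over the spectral points.
\end{theorem}

The same $\varphi$ appears on both sides of \eqref{eq:main}. For $K=1$, maximizing the left side and minimizing the right side over $\varphi$ separately gives the cost of separate source and channel coding, which can be strictly larger \cite{NTR}.

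\subsection{Coding Scheme}

Suppose that for every $P$ some $Q$ satisfies \eqref{eq:main}. We show that $\kappa^*\le\kappa$. The condition persists when $\kappa$ is increased, so it is enough to treat $\kappa>0$. Fix $0<\epsilon\le1$, and take a $(K+1)$-chain with $r\le(1+\epsilon)t$ from Theorem \ref{thm:upper}.

\emph{Step 1: Product graphs of large capacity.}
Put $l=\lceil\kappa n\rceil$. For each $n$-type $P$, take a distribution $Q$ satisfying \eqref{eq:main} and round it to an $l$-type $Q_P$ with $\|Q-Q_P\|_1\le|\cU|/l$. Define
\[
\Pi_{k,P}=G_k^n[T_P^n]\boxtimes\Gamma_k^l[T^l_{Q_P}].
\]
By multiplicativity, (V1), (V2) and \eqref{eq:main},
\[
\log\varphi(\Pi_{k,P})\ge nI_\varphi(G_k,P)+\kappa nI_\varphi(\Gamma_k,Q)-o(n)\ge nH(P)-o(n),
\]
uniformly in $\varphi$, $k$ and $P$. We have $|T_P^n|\le2^{nH(P)}$, so by \eqref{eq:zuiddam} we can fix $n$ such that
\begin{equation}\label{eq:theta}
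\Theta(\Pi_{k,P})\ge|T_P^n|\,2^{-\epsilon n}\qquad\text{for all $k$ and all $n$-types $P$.}
\end{equation}
We also take $n$ large enough that $\epsilon n\ge1$ and that an $n$-type can be described by at most $\epsilon n$ bits. In particular, $l\le(\kappa+\epsilon)n$.

\emph{Step 2: Colorings.}
There are finitely many pairs $(k,P)$. By \eqref{eq:theta}, for all large $m$ each of them satisfies
\[
\alpha(\Pi_{k,P}^m)\ge|T_P^n|^m2^{-2\epsilon nm}.
\]
The graph $\Pi_{k,P}^m$ has $v=|T_P^n|^m|T^l_{Q_P}|^m$ vertices. It is vertex-transitive, because coordinate permutations act transitively on each type class.

Consider the images of a maximum independent set, of size $\alpha$, under $N_0=\lfloor(v/\alpha)\ln v\rfloor+1$ independent uniformly random automorphisms. The expected number of uncovered vertices is $v(1-\alpha/v)^{N_0}<1$. So some choice covers all vertices, and the graph has a proper coloring with $N_0$ colors. Since $\ln v=O(m)$, we can fix $m$ so that every $\Pi_{k,P}^m$ has a proper coloring with at most
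\[
|T^l_{Q_P}|^m\,2^b\ \text{ colors},\qquad\text{where } b=\lfloor3\epsilon nm\rfloor .
\]

\emph{Step 3: Chaining.}
Fix $P$ and let $\cA=(T_P^n)^m$. Let $\cB$ consist of the words $(u',u'')$ in which $u'\in(T^l_{Q_P})^m$ and $u''$ is the repetition encoding of $b$ arbitrary bits. These words have length $L=lm+Kb$, and $|\cB|=|T^l_{Q_P}|^m2^b$. Let $f_k(x,u',u'')\in\Z_{|\cB|}$ be the color of $(x,u')$ in $\Pi_{k,P}^m$.

Receiver $k$ reads $u''$ directly from its channel output. The pairs $(x,u')$ compatible with its side information and channel output form a clique in $\Pi_{k,P}^m$, so the color identifies the true pair. Thus Proposition \ref{prop:input} applies. Sending the header by the repetition code, we deliver any $tm$ source words of type $P$ to all receivers in at most
\[
tL+K\big\lceil\epsilon tL\log|\cU|\big\rceil\le(\kappa+O(\epsilon))\,tmn
\]
channel uses. The implied constant depends only on $K$, $\kappa$ and $|\cU|$.

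\emph{Step 4: Arbitrary source words.}
Cut a source word of length $Nn$ into $N$ pieces of length $n$. Announce their types by the repetition code, at a cost of at most $K\epsilon Nn$ channel uses. Collect the pieces of each type, in order of appearance, into groups of $tm$, and send each group as in Step 3. Fewer than $tm(n+1)^{|\cX|}$ pieces are left over, and we send them uncompressed by the repetition code. The announced types tell the receivers the layout of the transmission. Finally, pad all codewords to the same length.

Letting $N\to\infty$ gives $\kappa^*\le\kappa+O(\epsilon)$. Since $\epsilon$ was arbitrary, $\kappa^*\le\kappa$.

\subsection{Converse and the Dual Formula}

It is enough to prove that the condition of Theorem \ref{thm:main} holds for $\kappa=\kappa^*$. Fix $P$ and $n$-types $P_n\to P$. Take an encoder $e$ of length $l=l(n)+1$ that serves all receivers. For some $l$-type $Q_n$, at least $|T^n_{P_n}|/(l+1)^{|\cU|}$ words of type $P_n$ are mapped into $T^l_{Q_n}$. For every $k$, the corresponding pairs $(x,e(x))$ form an independent set in $G_k^n[T^n_{P_n}]\boxtimes\Gamma_k^l[T^l_{Q_n}]$. By \eqref{eq:zuiddam}, multiplicativity and (V1), all $k$ and $\varphi$ satisfy
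\begin{equation}\label{eq:converse}
nI_\varphi(G_k,P_n)+lI_\varphi(\Gamma_k,Q_n)\ge nH(P_n)-O(\log n).
\end{equation}
The type $Q_n$ depends on neither $k$ nor $\varphi$. Pass to a subsequence on which $Q_n\to Q$, divide by $n$, and use (V2). This gives \eqref{eq:main} with $\kappa=\kappa^*$.

To prove \eqref{eq:dual}, fix $P$ and $\kappa\ge0$ and consider all functions of the form
\[
F(Q)=\sum_k\lambda_k\big(\kappa I_{\varphi_k}(\Gamma_k,Q)-H_{\varphi_k}(G_k,P)\big).
\]
They are concave and continuous on the compact simplex by (V2), and they form a convex set by (V3). Some $Q$ satisfies \eqref{eq:main} exactly when $\max_Q\inf_FF(Q)\ge0$. By the minimax theorem \cite{Sion}, this holds exactly when $\max_QF(Q)\ge0$ for every $F$.

Requiring this for all $P$ says that each numerator in \eqref{eq:dual} is at most $\kappa$ times its denominator. The denominators are positive: if $\lambda_k>0$ and $Q$ is uniform on $\{u_k^0,u_k^1\}$, then $I_{\varphi_k}(\Gamma_k,Q)=1$. This proves \eqref{eq:dual} and completes the proof of Theorem \ref{thm:main}.\hfill$\square$

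\subsection{Consequences}

The two earlier multi-receiver theorems are special cases. If the source is binary and every $G_k$ is complete, then $I_\varphi(G_k,P)=0$, and Theorem \ref{thm:main} gives
\[
1/\kappa^*=\max_Q\min_k\min_\varphi I_\varphi(\Gamma_k,Q).
\]
The innermost minimum is the zero-error capacity of $\Gamma_k$ within the type $Q$ \cite[Prop.~4.1]{Vrana}. So this is the theorem of \cite{GKV} for undirected graphs, whose original proof also joins several codes block by block. If the channel is binary and noiseless, the uniform $Q$ is best for every $k$ and $\varphi$. Then $\kappa^*$ is the largest of the $K$ one-receiver values, which is the theorem of \cite{Simonyi}.

K\"orner's graph entropy is $H(G,P)=\min_z\sum_aP(a)\log(1/z_a)$, where $z$ ranges over the convex hull of the indicator vectors of the independent sets of $G$.

\begin{corollary}\label{cor:perfect}
Suppose that all $G_k$ and $\Gamma_k$ are perfect and that no $\Gamma_k$ is complete. Then a number $\kappa\ge0$ satisfies $\kappa\ge\kappa^*$ if and only if for every $P$ there is a $Q$ such that
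\[
H(G_k,P)\le\kappa\,H(\overline{\Gamma_k},Q),\qquad k=1,\dots,K .
\]
\end{corollary}

\begin{proof}
The largest spectral point is the fractional clique cover number, for which $I_\varphi(G,P)=H(\overline G,P)$ \cite[Secs.~1 and 3]{Vrana}. Every spectral point satisfies $I_\varphi(G,P)+I_\varphi(\overline G,P)\ge H(P)$ \cite[Prop.~4.2]{Vrana}. Hence
\[
H(P)-H(G,P)\le I_\varphi(G,P)\le H(\overline G,P)\qquad\text{for all }\varphi .
\]
For perfect $G$ the two bounds coincide \cite{CKLMS}. Substitute their common value in \eqref{eq:main}.
\end{proof}

As an example, let $X$ consist of two bits, let receiver 1 have no side information, and let receiver 2 know the first bit. Let $\cU=\{0,1,2\}$, and let $\{0,k\}$ be the only pair of inputs that receiver $k$ can distinguish. By Corollary \ref{cor:perfect}, $\kappa^*$ is the minimum of $w_0+w_1+w_2$ over nonnegative numbers such that
\[
(w_0+w_1)\,h\Big(\frac{w_1}{w_0+w_1}\Big)\ge2,\qquad
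(w_0+w_2)\,h\Big(\frac{w_2}{w_0+w_2}\Big)\ge1,
\]
where $h$ is the binary entropy function. Numerically, $\kappa^*\approx2.29$. The worse receiver alone needs $2$ channel uses per symbol. An optimal common source code followed by an optimal common channel code needs $2/\log\frac{1+\sqrt5}{2}\approx2.88$.

Theorem \ref{thm:main} involves every $P$ because a fixed-length zero-error code must handle every source word. With variable length only the true distribution $P_X$ matters, just as in \eqref{eq:tuncel}. Allow codewords of different positive lengths, with the length known to the receivers. Let $\bar\kappa$ be the lower limit, as $n\to\infty$, of the least expected length per source symbol of an encoder that serves all receivers with zero error.

\begin{proposition}
Suppose that no $\Gamma_k$ is complete, and let $\kappa\ge0$. Then $\kappa\ge\bar\kappa$ if and only if some $Q$ satisfies \eqref{eq:main} with $P=P_X$.
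\end{proposition}

\begin{proof}
Call an $n$-type typical if it is within $\ell_1$-distance $n^{-1/3}$ of $P_X$. If $Q$ satisfies \eqref{eq:main} with $P=P_X$, then by (V2) Steps 1--3 apply to all typical types with this $Q$. In Step 4, send the pieces of atypical type uncompressed. Their probability tends to $0$ as $n\to\infty$, so $\bar\kappa\le\kappa$.

Conversely, fix $\delta>0$ and take encoders of expected length at most $(\bar\kappa+\delta)n$ for infinitely many $n$. By Markov's inequality, the length is at most $(\bar\kappa+2\delta)n$ with probability bounded away from $0$. So for large $n$ there is a typical type $P_n$ in which a constant fraction of the words have such short codewords. A fraction $n^{-O(1)}$ of these share a length $l$ and a codeword type $Q_n$, and \eqref{eq:converse} follows as before. In the limit, some $Q$ satisfies \eqref{eq:main} with $P=P_X$ and $\kappa=\bar\kappa+2\delta$. Let $\delta\to0$ and use the compactness of the simplex together with (V2).
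\end{proof}

\end{document}
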